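# On the Best LSH for Inner Product Search in a Given Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the SIMPLE-LSH of Neyshabur and Srebro (2015) can be improved by any hash, symmetric or asymmetric, tailored to the dimension $d$, the database size $n$ and the thresholds $S,cS$. With $\varepsilon=(1-c)S/(1-cS)$, the hashing quality of SIMPLE-LSH satisfies $1-\rho=\Theta(\varepsilon)$. We prove that every hash in every dimension $d\ge4$ has $1-\rho\le C\varepsilon n^{C/d}$, for an absolute constant $C$. SIMPLE-LSH is therefore optimal up to a constant factor in $1-\rho$ once $d=\Omega(\log n)$, and this threshold is tight. Earlier arguments need $d\gtrsim\varepsilon^{-2}\log n$. In each fixed dimension we also determine the whole trade-off between the two collision probabilities, and attain it with a new symmetric hash.

## 1 Introduction

In Maximum Inner Product Search (MIPS) we hold $n$ vectors in the unit ball of $\mathbb R^d$, and for a unit query $q$ we want the vector $x$ maximizing $q^\top x$. Shrivastava and Li (2014) proposed solving it with a locality sensitive hash (LSH; Indyk and Motwani, 1998). Pairs with inner product at least $S$ should collide with probability at least $p_1$, and pairs with inner product at most $cS$ with probability at most $p_2$. A query then costs about $n^\rho$, where $\rho=\log p_1/\log p_2$.

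Neyshabur and Srebro (2015) characterized when such hashes exist. They gave the symmetric SIMPLE-LSH for MIPS and the asymmetric SIMPLE-ALSH for unnormalized queries, and showed that no hash works on all of $\mathbb R^d$. We ask how good the best hash is. The answer is governed by
$$\varepsilon=\frac{(1-c)S}{1-cS},$$
which in MIPS can be very small: scaling the longest database vector into the unit ball shrinks every inner product.

In the limit $d\to\infty$ the order of $1-\rho$ is known. Spherical LSH attains $2\varepsilon/(1+S)$ (Andoni and Razenshteyn, 2015). Noise stability arguments give lower bounds on $\rho$ for symmetric hashes (Motwani et al., 2007; O'Donnell et al., 2014) and asymmetric ones (Andoni et al., 2017; Christiani, 2017). After moving the lower threshold to zero, they yield $1-\rho\le2\varepsilon+o(1)$.

The difficulty is the $o(1)$ term. These arguments use randomly correlated vectors, whose inner product deviates by about $\sqrt{(\log n)/d}$ on events of probability $1/n$. They therefore separate the two thresholds only when $d\gtrsim\varepsilon^{-2}\log n$. For $d=\Theta(\log n)$ they do not even show that $\rho\to1$ as $\varepsilon\to0$. This is the regime of exponentially small $p_2$ that O'Donnell et al. had to exclude.

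Our main result (Section 4) is the bound $1-\rho\le C\varepsilon n^{C/d}$, with no error term. It shows that SIMPLE-LSH has the optimal order of $1-\rho$ at all thresholds exactly when $d=\Omega(\log n)$.

We also settle the order of the gap $p_1-p_2$. Ahle et al. (2016) made the impossibility theorem of Neyshabur and Srebro quantitative. For small $S$ they bounded the gap over the unit ball by $O(1/\log(d/\varepsilon))$, and by $O(\sqrt S)$ when $d$ is polynomially large in $1/(cS)$. Closely related is the polynomial discrepancy bound of Hatami et al. (2020) for a matrix of sign rank three. We show that for MIPS with $S\le1/2$ the best gap is as follows (Sections 3 and 5).

| $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|
| $\Theta(1/\log(1/\varepsilon))$ | $\Theta(\sqrt\varepsilon)$ | $\Theta(\varepsilon)$, attained by SIMPLE-LSH |

For fixed $d\ge4$ we further identify the exponent in the main bound as $2/(d-2)$. All results concern hashes chosen independently of the data. The published results we use are stated in Appendix A.

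## 2 Locality Sensitive Hashing

Let $\mathcal X_\bullet$ be the unit ball and $\mathcal Y_\circ$ the unit sphere of $\mathbb R^d$, and let $0<S,c<1$. An *asymmetric hash* is a random pair of maps $(f,g)$ into a countable alphabet, jointly Borel in the point and the random seed. It is *symmetric* if $f=g$.

**Definition 1.** The hash is an **$(S,cS,p_1,p_2)$-ALSH over $\mathcal X,\mathcal Y$** if, for all $x\in\mathcal X$ and $y\in\mathcal Y$:

- $\mathbb P[f(x)=g(y)]\ge p_1$ when $x^\top y\ge S$ (a *near* pair);
- $\mathbb P[f(x)=g(y)]\le p_2$ when $x^\top y\le cS$ (a *far* pair).

The spaces are $\mathcal X_\bullet,\mathcal Y_\circ$ unless we say otherwise. For real $n\ge2$, let $\rho^*$ be the infimum of $\log p_1/\log p_2$ over all ALSHs with $1/n\le p_2<p_1$. This excludes no hash that is useful on $n$ points. Indeed, $p_2$ is only an upper bound and may be raised to $1/n$, while about $1/p_1$ tables are needed however small $p_2$ is.

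SIMPLE-LSH maps $x$ to the unit vector $[x;\sqrt{1-\|x\|^2}]$ and outputs its side of a random hyperplane. SIMPLE-ALSH uses separate extra coordinates for data and queries. Both have collision probability $1-\arccos(x^\top y)/\pi$.

Put $\theta_1=\arccos S$ and $\theta_2=\arccos cS$. Convexity of $-\log(1-\theta/\pi)$ and concavity of the sine show that these two hashes satisfy
$$\rho\le\frac{\theta_1}{\theta_2}\le\frac{\sin(\theta_1/2)}{\sin(\theta_2/2)}=\sqrt{1-\varepsilon}\le1-\frac\varepsilon2. \tag{1}$$

Our impossibility results use only unit vectors. Precompose an ALSH with a uniformly random orthogonal map. Its collision probability on unit vectors becomes a function $K_0(x^\top y)$, with $K_0\ge p_1$ on $[S,1]$ and $K_0\le p_2$ on $[-1,cS]$. Let $G_k$ be the Gegenbauer polynomials of $\mathcal Y_\circ$, normalized by $G_k(1)=1$. The following is the asymmetric form of Schoenberg's (1942) expansion.

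**Lemma 1.** *$K_0=\sum_ka_kG_k$ with $\sum_k|a_k|\le1$. In particular, $K_0$ is continuous.*

*Proof.* Let $u_i,v_i$ be the indicators of $\{f=i\}$ and $\{g=i\}$ on the sphere, with its uniform probability measure. Let $u_{ik},v_{ik}$ be their harmonic components of degree $k$. By Fact A.1 the expansion holds with $a_k=\mathbb E\sum_i\langle u_{ik},v_{ik}\rangle$. Cauchy–Schwarz gives $\sum_k|a_k|\le\mathbb E\sum_i\|u_i\|_2\|v_i\|_2\le1$. ∎

## 3 No Better Gap for $d\ge4$

**Theorem 3.1.** *For $d\ge4$, every ALSH has $p_1-p_2\le2\varepsilon$. A concatenation of $\lceil1/\theta_2\rceil$ bits of SIMPLE-LSH, which is a single bit when $S\le1/2$, has $p_1-p_2\ge\varepsilon/10$.*

*Proof.* Restrict the hash to $\mathbb R^4$, where $G_k(\cos\theta)=\frac{\sin(k+1)\theta}{(k+1)\sin\theta}$. With $t=\cos\theta$, differentiation gives
$$(1-t^2)G_k'(t)=tG_k(t)-\cos(k+1)\theta .$$
So $|G_k'(t)|\le1/(1-t)$ on $[0,1)$, and Lemma 1 gives
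$$p_1-p_2\le K_0(S)-K_0(cS)\le\log\frac{1-cS}{1-S}=\log\frac1{1-\varepsilon}.$$
This is at most $2\varepsilon$ for $\varepsilon\le1/2$. For larger $\varepsilon$ the claim is trivial.

With $j=\lceil1/\theta_2\rceil$ bits the gap is at least
$$j\Big(1-\frac{\theta_2}\pi\Big)^{j-1}\frac{\theta_2-\theta_1}\pi\ge\frac1\pi\Big(1-\frac1\pi\Big)\Big(1-\frac{\theta_1}{\theta_2}\Big),$$
which is at least $\varepsilon/10$ by (1). ∎

## 4 Hashing Quality

A small gap does not rule out a good $\rho$, since both probabilities may be tiny. We now bound their ratio. In this section $C$ denotes an absolute constant, which may change from line to line.

**Theorem 4.1.** *For all $d\ge4$, $n\ge2$ and $0<S,c<1$,*
$$\frac1C\min\{1,\ \varepsilon n^{1/(3d)}\}\ \le\ 1-\rho^*\ \le\ C\varepsilon\,n^{C/d}.$$
*The left inequality is attained by a symmetric hash.*

We prove the right inequality at two scales. A geometric argument limits the growth of the collision probability over steps of length about $1/d$. A Fourier argument then bounds its derivative by its average at that scale. Both use the fact that hash buckets have well spread low-dimensional marginals.

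### 4.1 Reduction to a ball

Fix an ALSH with $0<p_2<1$ in dimension $d\ge27$, and put
$$m=\lfloor(d-3)/2\rfloor\ge12,\qquad L=1+\lceil1/p_2\rceil\ge3,\qquad\Lambda=L^{54/m}.$$
Rotate the hash randomly as above, and pass its labels through a uniformly random map into $\{1,\dots,L\}$. For $t\in[-1,1]$, unit vectors with inner product $cS+(1-cS)t$ now collide with probability
$$K(t)=\tfrac1L+\big(1-\tfrac1L\big)K_0\big(cS+(1-cS)t\big)\ \ge\ \tfrac1L .$$
The two thresholds correspond to $t=0$ and $t=\varepsilon$. Write $M(t)=\max_{-1\le s\le t}K(s)$.

Given $t\in[0,\frac34]$ and $\kappa\in(0,\frac14]$, set $\tau=cS+(1-cS)t$ and $\sigma=(1-cS)\kappa$. Map the unit ball of $\mathbb R^{2m}$ to unit vectors by
$$P(x)=\big[\sqrt\tau;\sqrt\sigma x;\sqrt{1-\tau-\sigma\|x\|^2};0\big],\qquad Q(y)=\big[\sqrt\tau;\sqrt\sigma y;0;\sqrt{1-\tau-\sigma\|y\|^2}\big].$$
We obtain a hash $(f,g)$ on that ball with $L$ labels. Its law is invariant under orthogonal maps of $\mathbb R^{2m}$, and
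$$\mathbb P[f(x)=g(y)]=K(t+\kappa\,x^\top y). \tag{2}$$

### 4.2 Buckets are flat

Let $\omega_k$ be the volume of the $k$-dimensional unit ball, and let $\varphi_r=\omega_{m-r}/\omega_m$. We use the standard estimates
$$\frac m{2\pi}\le\varphi_1^2\le\frac{m+1}{2\pi},\qquad\varphi_6=\frac{m(m-2)(m-4)}{(2\pi)^3}.$$
All direct sums below are orthogonal. Fix an $m$-dimensional subspace $U=V\oplus W$ with $\dim W=r\in\{1,6\}$. Let $A_i$ be the part of the unit ball of $U$ where $f=i$, and define
$$\alpha_i=\frac{\operatorname{vol}_m(A_i)}{\omega_m},\qquad F_i(a)=\frac{\operatorname{vol}_{m-r}(A_i\cap(a+V))}{\omega_m}\quad(a\in W).$$
Then $\int F_i=\alpha_i$ and $F_i\le\varphi_r$, so always $\|F_i\|_2^2\le\varphi_r\alpha_i$. Call the label $i$

- *flat* if $F_i(0)\le\Lambda\varphi_r\alpha_i$ and $\|F_i\|_2^2\le\Lambda\varphi_r\alpha_i^2$;
- *light* if $\alpha_i<L^{-8}$ and $F_i(0)\le\varphi_r/(15L)$.

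The next lemma adapts the bound on random marginals of Dann et al. (2016). It applies equally to $g$.

**Lemma 2.** *With probability at least $1-1/(40L)$, every label is flat or light.*

*Proof.* By invariance we may fix the sets $A_i$ and take $V$ uniformly random in $U$. Let $\Pi$ be the projection on $W$. Fact A.3, applied to $A_i-z$, gives for every $z\in U$
$$\mathbb E\,F_i(\Pi z)^m\le\varphi_r^m\alpha_i^{m-r}.$$
In particular, a label with $\alpha_i=0$ is almost surely light.

For $\alpha_i>0$, the quantity $\|F_i\|_2^2/\alpha_i$ is the mean of $F_i(\Pi z)$ over $z\in A_i$. By Jensen's inequality it obeys the same moment bound as $F_i(0)$. By Markov's inequality, outside an event of probability $2L\cdot L^{-6}\le1/(40L)$, both quantities are at most $L^{6/m}\varphi_r\alpha_i^{1-r/m}$ for all $i$.

If $\alpha_i\ge L^{-8}$, this bound is at most $\Lambda\varphi_r\alpha_i$. Otherwise, since $m\ge12$, it is at most $\varphi_rL^{1/2-4}\le\varphi_r/(15L)$. ∎

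### 4.3 Coarse steps

The next statement is a continuous relative of Razborov's (1992) corruption lemma. Sampling from orthogonal subspaces follows Klartag and Regev (2011), and the four directions are those of Clauser et al. (1969).

**Lemma 3.** *Let $B=128\Lambda^2$ and $\eta=1/(100m\Lambda^2)$. For $0\le t\le t+s\le\frac34$,*
$$M(t+s)\le B^{1+s/\eta}M(t).$$

*Proof.* It suffices to show $K(t)\le B\,M(t-\eta)$ for $t\in[0,\frac34]$, since then $M$ grows by a factor of at most $B$ over each step of length $\eta$.

Use (2) with $\kappa=\frac14$. Write $\mathbb R^{2m}=V\oplus V'\oplus\mathbb R^2$ with $\dim V=\dim V'=m-1$. In the last summand take
$$u_1=e_1,\qquad u_2=e_2,\qquad v_1=\frac{e_1+e_2}{\sqrt2},\qquad v_2=\frac{e_1-e_2}{\sqrt2}.$$
Apply Lemma 2, with $r=1$, to $f$ on the two spaces $V\oplus\mathbb Ru_j$ and to $g$ on the two spaces $V'\oplus\mathbb Rv_l$.

Let $a_i$ be the fraction of the unit ball of $V$ where $f=i$, so that $a_i=F_i(0)/\varphi_1$ for both $j$. Define $b_i$ likewise from $V'$ and $g$. Since $V\perp V'$, we have $K(t)=\mathbb E\sum_ia_ib_i$.

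Discard the outcomes in which one of the four applications of Lemma 2 fails. Discard also the labels with $a_i\le1/(15L)$ or $b_i\le1/(15L)$. We lose at most $\frac1{10L}+\frac2{15L}\le K(t)/2$, and each remaining label is flat in all four spaces.

Fix a remaining label $i$ and put $\delta=1/(8\Lambda\varphi_1)$. In the space $V\oplus\mathbb Ru_j$,
$$\int_{-\delta}^{\delta}F_i\le\sqrt{2\delta}\,\|F_i\|_2\le\alpha_i/2 .$$
So for some sign $s_j$, the points with $f(x)=i$ and $s_ju_j^\top x\ge\delta$ fill a fraction at least $\alpha_i/4\ge a_i/(4\Lambda)$ of the ball. Choose signs $s'_l$ for $g$ in the same way.

The product of the four numbers $s_js'_l\,u_j^\top v_l$ is negative, so one of them equals $-1/\sqrt2$. For that pair $(j,l)$, take $x,y$ independent and uniform in the two corresponding balls. With probability at least $a_ib_i/(16\Lambda^2)$,
$$f(x)=g(y)=i\qquad\text{and}\qquad x^\top y\le-\delta^2/\sqrt2 .$$
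Sum over labels and over all four pairs $(j,l)$, and average over the hash. By (2),
$$4M\Big(t-\frac{\delta^2}{4\sqrt2}\Big)\ge\frac{K(t)}{32\Lambda^2}.$$
Finally, $\varphi_1^2\le m/5$ gives $\delta^2/(4\sqrt2)\ge\eta$. ∎

### 4.4 Fine steps

**Lemma 4.** *On $[0,\frac12]$, the function $K$ is continuously differentiable and $|K'(t)|\le Cm\Lambda^6M(t)$.*

*Proof.* Use (2) with $\kappa=m\eta/(4\log B)$. Choose $V\oplus W\oplus V'\subset\mathbb R^{2m}$ with dimensions $m-6$, $6$ and $m-6$. Let $x,y$ be independent and uniform in the unit balls of $V\oplus W$ and $V'\oplus W$. Their projections $a,b$ on $W$ satisfy $x^\top y=a^\top b$.

Let $\alpha_i,F_i$ be as in Section 4.2, and let $\beta_i,H_i$ be their analogues for $g$. Put
$$\bar K=\mathbb E\,K(t+\kappa a^\top b)=\mathbb E\sum_i\alpha_i\beta_i\ \ge\ 1/L .$$

*The local average.* The density of $a$ is $\varphi_6(1-\|a\|^2)_+^{(m-6)/2}\le(m/2\pi)^3e^{-m\|a\|^2/4}$. Hence $\mathbb Ee^{m\|a\|^2/8}\le64$. By Lemma 3 and the choice of $\kappa$,
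$$\bar K\le B\,M(t)\,\mathbb Ee^{m|a^\top b|/4}\le64^2B\,M(t). \tag{3}$$

*Fourier decay.* Every flat or light label has $\|F_i\|_2\le\sqrt{\Lambda\varphi_6}\,(\alpha_i+1/L)$, and similarly for $H_i$. When Lemma 2 fails we still have $\sum_i\|F_i\|_2\|H_i\|_2\le\varphi_6$. Therefore
$$\mathbb E\sum_i\|F_i\|_2\|H_i\|_2\le\Lambda\varphi_6\Big(\bar K+\frac3L\Big)+\frac{\varphi_6}{20L}\le5\Lambda\varphi_6\bar K .$$

Let $k_0$ be the density of $a^\top b$, and let $k(s)=K(t+\kappa s)k_0(s)$. By (2),
$$\hat k(\lambda)=\mathbb E\sum_i\iint F_i(a)H_i(b)\,e^{\mathrm i\lambda a^\top b}\,da\,db .$$
By Plancherel's theorem in $\mathbb R^6$, each double integral has modulus at most $(2\pi/|\lambda|)^3\|F_i\|_2\|H_i\|_2$. Thus
$$|\hat k(\lambda)|\le\bar K\min\{1,\ 5\Lambda(m/|\lambda|)^3\},\qquad\int|\lambda\hat k(\lambda)|\,d\lambda\le11\Lambda m^2\bar K. \tag{4}$$
In the same way, $\hat k_0(\lambda)=O(|\lambda|^{-3})$.

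*The derivative.* Conditioning on $b$ gives
$$k_0(s)=\varphi_1\,\mathbb E\Big[\|b\|^{-1}\big(1-s^2/\|b\|^2\big)_+^{(m-1)/2}\Big].$$
So $k_0$ is even and continuous, and $k$ is continuous. Since $\mathbb E\|b\|^2=6/(m+2)$, Jensen's inequality gives $k_0(0)\ge m/7$.

By Fourier inversion, $k$ and $k_0$ are continuously differentiable, and (4) gives $|k'(0)|\le2\Lambda m^2\bar K$. Hence $K(t+\kappa s)=k(s)/k_0(s)$ is continuously differentiable near $s=0$. As $k_0'(0)=0$,
$$\kappa|K'(t)|=|k'(0)|/k_0(0)\le14\Lambda m\bar K .$$
Now use (3), $1/\kappa=400\Lambda^2\log B$ and $B\log B\le C\Lambda^3$. ∎

### 4.5 No better ALSH

*Proof of the right inequality in Theorem 4.1.* We may assume $\varepsilon\le1/2$.

Suppose first that $d\ge27$, and put $\mu=Cm\Lambda^6$. Lemma 4 gives $M(t)\le M(0)+\mu\int_0^tM$, so $M(\varepsilon)\le e^{\mu\varepsilon}M(0)$ by Grönwall's inequality. With $z=1/(L-1)\le p_2$, this implies $p_1+z\le e^{\mu\varepsilon}(p_2+z)$. Therefore
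$$p_1/p_2\le2e^{\mu\varepsilon}-1\le e^{2\mu\varepsilon}.$$
Since $\Lambda^6=L^{324/m}$, $L\le3/p_2$ and $m\ge d/3$, we obtain
$$\log(p_1/p_2)\le C\varepsilon d\,p_2^{-1000/d}. \tag{5}$$
For $4\le d\le26$, (5) follows from Theorem 3.1, because $\log(p_1/p_2)\le2\varepsilon/p_2$.

Concatenation preserves $\rho$, so we may assume $1/\max\{n,4\}\le p_2\le1/2$. Let $\ell=\log(1/p_2)$. Restrict the hash to a subspace of dimension $\min\{d,\lceil1000\ell\rceil\}$ and apply (5) there. This gives
$$1-\rho=\frac{\log(p_1/p_2)}\ell\le C\varepsilon\max\{e,\ p_2^{-1000/d}\}\le C\varepsilon n^{C/d}.\qquad∎$$

### 4.6 Below logarithmic dimension

Better exponents are known to be available when $n$ is exponential in $d$ (Becker et al., 2016). We need an estimate uniform in $\varepsilon$, and ball carving (see Andoni and Indyk, 2006) provides one.

*Proof of the left inequality in Theorem 4.1.* Put $D=d+2$ and $z=(2/n)^{1/D}$, so that $n^{1/(3d)}\le2/\sqrt z$. If $z>1/4$, SIMPLE-LSH suffices by (1). So assume $z\le1/4$.

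Apply the SIMPLE-LSH transformation and view its image in $\mathbb R^D$. Far pairs are at distance at least $u=\sqrt{2-2cS}$, and near pairs at distance at most $u\sqrt{1-\varepsilon}$. Define $R$ by $2R(1-z)=u$. Draw independent uniform centres in the ball of radius $1+R$, and label each point by the index of the first centre within distance $R$.

Points at distance $2R(1-v)$ collide with probability $I(v)/(2-I(v))$, where
$$I(v)\ \propto\ \int_0^v\big(s(2-s)\big)^{(D-1)/2}ds$$
is the relative volume of the intersection of their $R$-balls. That intersection contains a ball of radius $vR$, so $p_2\ge z^D/2=1/n$.

Near pairs have $v\ge z+\varepsilon/4$. On $(0,\frac12]$ the function $s(2-s)/s^{2/3}$ increases, and hence so does $I(v)/v^{D/3}$. Using $\log n\le2D\log(1/z)$ and concavity of the logarithm,
$$1-\rho\ge\frac{\log(1+\varepsilon/(4z))}{6\log(1/z)}\ge\min\Big\{1,\frac\varepsilon{\sqrt z}\Big\}\cdot\frac{\log(1+1/(4\sqrt z))}{6\log(1/z)} .$$
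The last fraction is bounded below on $(0,\frac14]$. ∎

Theorem 4.1 with $n=2$, together with (1), shows that SIMPLE-LSH has $1-\rho=\Theta(\varepsilon)$. So it is within a constant factor of $1-\rho^*$ for all $S,c$ if and only if $d=\Omega(\log n)$.

## 5 Fixed Dimension

In this section $S\le1/2$, so that $(1-c)S\le\varepsilon\le2(1-c)S$ and $\varepsilon\le1/2$. Implied constants may depend on $d$. Put $\nu=(d-2)/2$.

**Theorem 5.1.** *For $0<p\le1$, the supremum of $p_1-p_2$ over ALSHs with $p_1\le p$ has order*
$$\begin{cases}\min\{p,\ 1/\log(1/\varepsilon)\}&d=2,\\ \min\{p,\ \sqrt\varepsilon\}&d=3,\\ \min\{p,\ \varepsilon\,p^{1-2/(d-2)}\}&d\ge4.\end{cases}$$
*Symmetric hashes attain the same order.*

### 5.1 No better trade-off

We use the smoothness of Gegenbauer series, studied for positive definite functions by Ziegel (2014). The bound $p_1-p_2\le p$ is trivial.

**$d=2$.** Here $G_k(\cos\theta)=\cos k\theta$. Let $\theta_0=(\theta_1+\theta_2)/2$, and note that $(\theta_2-\theta_1)/2\le\varepsilon$. For $s\in[\varepsilon,1]$,
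$$p_1-p_2\le K_0(\cos(\theta_0-s))-K_0(\cos(\theta_0+s))=2\sum_ka_k\sin k\theta_0\,\sin ks .$$
Integrate against $ds/s$. The integrals $\int_\varepsilon^1\sin(ks)\,ds/s$ are uniformly bounded, so $(p_1-p_2)\log(1/\varepsilon)=O(1)$. This is the rate of Ahle et al., here obtained for unit vectors.

**$d=3$.** By Fact A.2, $|G_k(S)-G_k(cS)|=O(\min\{k^{-1/2},\varepsilon k^{1/2}\})=O(\sqrt\varepsilon)$ for $k\ge1$. Now apply Lemma 1.

**$d\ge4$.** Put $w=p^{1/\nu}/4$. We must show $p_1-p_2=O(\varepsilon p/w)$, so we may assume $w\ge\varepsilon$. Let $J=[cS-w,cS+w]$ and $r=\lceil\nu\rceil$. Split the series of Lemma 1 at $k=1/w$ as $K_{\rm lo}+K_{\rm hi}$. Since $\nu\ge1$, Fact A.2 gives on $J$
$$K_{\rm hi}=O(w^\nu),\qquad K_{\rm hi}'=O(w^{\nu-1}),\qquad K_{\rm lo}^{(r)}=O(w^{\nu-r}).$$
Let $T$ be the Taylor polynomial of $K_{\rm lo}$ at $cS$ of degree $r-1$. Then $K_0-T=O(p)$ and $(K_0-T)'=O(p/w)$ on $J$.

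On the left half of $J$ we have $0\le K_0\le p$, and so $T=O(p)$ there. By equivalence of norms on polynomials of bounded degree, $T'=O(p/w)$ on all of $J$. Hence $K_0(S)-K_0(cS)=O(\varepsilon p/w)$.

### 5.2 TILE-ALSH

A *rectangle* is a set $X\times Y\subset\mathcal X_\bullet\times\mathcal Y_\circ$. A finite family of rectangles has *degree* at most $N$ if every data point lies in at most $N$ of the sides $X$, and every query in at most $N$ of the sides $Y$.

Such a family gives a hash by the padding of Shrivastava and Li (2015). List the rectangles of each point. Pad the list to length $N$, using different dummy symbols for data and for queries. Output the first symbol of the list in a common random order. A pair lying in $j$ rectangles then collides with probability
$$j/(2N-j). \tag{6}$$

For $d=2$, cut the circle into $2^h$ equal arcs shorter than $(1-c)S$, with $h=O(\log(1/\varepsilon))$. For each $x$, the arcs meeting $\{q:x^\top q\ge S\}$ form an interval containing no far query. Write this interval as a union of $O(h)$ dyadic arcs. For each dyadic arc $I$, take the rectangle $\{x\text{ using }I\}\times I$. The degree is $O(h)$, so (6) gives $p_2=0$ and $p_1=\Omega(1/h)$.

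For $d\ge3$ we use thin plates of width $\sqrt w$ and thickness $w$, the scaling familiar from Dudley's (1974) approximation of convex bodies.

**Lemma 5.** *Let $d\ge3$, $t>0$ and $0<w\le1$. The band $\{t\le x^\top q\le t+w\}$ is covered by a family of disjoint rectangles, of degree $O(w^{-\nu})$, on each of which $|x^\top q-t|\le14w$.*

*Proof.* First consider $\frac12<\|x\|\le1$. Partition the sphere into the Voronoi cells of a maximal $\sqrt w$-separated set. Each cell has measure $\Omega(w^{(d-1)/2})$ and lies within $\sqrt w$ of its centre.

Fix a cell with centre $q_0$. In $q_0^\perp$, let $\mathcal N$ consist of $0$ and a minimal $\sqrt w$-net of each sphere of radius $2^{-j}\ge\sqrt w/2$, for $j\ge1$. Summing a geometric series gives $|\mathcal N|=O(w^{-\nu})$.

Let $x'$ be the projection of $x$ on $q_0^\perp$. Choose $\lambda(x)\in[1,2]$ and $\gamma(x)\in\mathcal N$ with $\|x'/\lambda(x)-\gamma(x)\|\le\sqrt w$, and put $a(x)=(x^\top q_0-t)/\lambda(x)$. A query $q$ in the cell has $1-q^\top q_0\le w/2$, and its projection on $q_0^\perp$ has norm at most $\sqrt w$. Therefore
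$$\Big|\frac{x^\top q-t}{\lambda(x)}-a(x)-\gamma(x)^\top q\Big|\le2w. \tag{7}$$
Partition all pairs into the rectangles
$$\{x:\gamma(x)=\gamma,\ \lfloor a(x)/w\rfloor=i\}\times\{q\text{ in the cell}:\lfloor\gamma^\top q/w\rfloor=j\},$$
and keep those that meet the band. By (7), a kept rectangle has $-4\le i+j\le3$, and $|x^\top q-t|\le14w$ throughout it.

A query lies in at most $8|\mathcal N|$ kept rectangles. A data point $x$ lies in at most $8$ per cell, and only for cells contained in $\{q:|x^\top q-t|\le16\sqrt w\}$. This zone has measure $O(\sqrt w)$, because $\|x\|>\frac12$ and $d\ge3$. It therefore contains $O(w^{-\nu})$ cells.

For each $j\ge0$ with $2^jw\le1$, treat the shell $2^{-j-1}<\|x\|\le2^{-j}$ by rescaling, with parameters $2^jt$ and $2^jw$. The degrees sum to $O(w^{-\nu})$. The remaining points have norm less than $w$, and with the whole sphere they form one more rectangle. Keep it if it meets the band, in which case $t\le w$ and $|x^\top q-t|\le2w$ on it. ∎

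Given $s>0$, apply Lemma 5 at the levels $t_j=s+w(16/15)^j\le1$ with widths $(t_j-s)/15$. This gives:

(∗) *The set $\{x^\top q\ge s+w\}$ is covered by rectangles contained in $\{x^\top q>s\}$, of total degree $O(w^{-\nu})$.*

Taking $s=cS$ and $w=(1-c)S$ in (∗) yields a hash with $p_2=0$ and $p_1=\Omega(\varepsilon^\nu)$. This settles $d=3$, and also $d\ge4$ when $p\le\varepsilon^\nu$.

Now let $d\ge4$ and $p>\varepsilon^\nu$, and put $w=p^{1/\nu}$. Take the rectangles of Lemma 5 with $t=S$, which we call *tiles*, together with those of (∗) with $s=S$. Use the hash of (6) with $N=\Theta(1/p)$ and $N\ge1/p$. We append one bit to its output. The bit is constant unless the selected symbol is a tile.

On a tile $X\times Y$, choose from the closure of $\{[x;1]:x\in X\}$ a basis of its span with maximal volume. By Cramer's rule, every $[x;1]$ has coordinates in $[-1,1]$ in this basis. For $q\in Y$, each basis vector has inner product at most $14w$ in absolute value with $[q;-S]$. So there are vectors of norm at most one with
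$$\xi(x)^\top\zeta(q)=\frac{x^\top q-S}{14(d+1)w}.$$
The appended bit is SIMPLE-ALSH applied to $\xi(x)$ and $\zeta(q)$.

A near pair lies in at least one rectangle, and its bits agree with probability at least $\frac12$. So we may take $p_1=1/(4N-2)\le p$. A far pair lies in at most one rectangle, necessarily a tile, and its bits agree with probability at most $\frac12-\Omega(\varepsilon/w)$. The gap is $\Omega(\varepsilon p/w)$, as required.

### 5.3 Removing the asymmetry

Partition the sphere into $k=O(1)$ cells $Z_1,\dots,Z_k$ of diameter at most $1$, and let $Z_0$ be the open unit ball. Choose a pair $0\le i<j\le k$ uniformly, so that each pair has probability $\pi_0=1/\binom{k+1}2$. Given an ALSH $(f,g)$, define a single map $h$ equal to $f$ on $Z_i$, to $g$ on $Z_j$, and to a separate new symbol on each other cell.

A data point and a query in different cells can collide only if their two cells are chosen. They then collide with probability $\mathbb P[f(x)=g(q)]$ or $\mathbb P[f(q)=g(x)]$, the latter only when both are unit vectors.

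A data point and a query in the same cell have inner product at least $\frac12\ge S$. They collide whenever their cell is not chosen, which has probability at least $\pi_0$. So $h$ is a symmetric $(S,cS,\pi_0p_1,\pi_0p_2)$-LSH. This completes the proof of Theorem 5.1. ∎

**Corollary 5.2.** *For fixed $d\ge4$, $S\le1/2$ and $2\le n\le\varepsilon^{-(d-2)/2}$,*
$$1-\rho^*=\Theta\Big(\frac{\varepsilon\,n^{2/(d-2)}}{\log n}\Big).$$

*Proof.* Theorem 5.1 with $p=p_1$ gives $p_1^{1/\nu}-p_2^{1/\nu}\le p_1^{1/\nu}(1-p_2/p_1)=O(\varepsilon)$. Hence $\log(p_1/p_2)=O(\varepsilon p_2^{-1/\nu})$. As before we may assume $1/\max\{n,4\}\le p_2\le1/2$, and dividing by $\log(1/p_2)$ gives the upper bound.

For the lower bound, take the hash of Theorem 5.1 with $p=1/n$, and replace it by a constant hash with probability $1/n$. Then $1/n\le p_2\le2/n$, and the gap is $\Omega(\varepsilon n^{1/\nu-1})$. ∎

## 6 Unnormalized Queries

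An ALSH over $\mathcal X_\bullet,\mathcal X_\bullet$ restricts to one over $\mathcal X_\bullet,\mathcal Y_\circ$, so all our impossibility results apply to it. The constructions in Theorems 3.1 and 4.1 also extend, by using the SIMPLE-ALSH transformation. Both theorems therefore hold for unnormalized queries, with asymmetric hashes attaining the bounds.

This gives the rate in the impossibility theorem of Neyshabur and Srebro. Fix the two thresholds, and let data and queries range over a ball of radius $R\to\infty$. After rescaling, $\varepsilon=\Theta(R^{-2})$. For every $d\ge4$ the best gap is thus $\Theta(R^{-2})$, whereas the bound of Ahle et al. in fixed dimension is $O(1/\log R)$.

## 7 Conclusion

How far SIMPLE-LSH can be improved depends on the dimension:

- For $d=\Omega(\log n)$, no hash improves $1-\rho$ by more than a constant factor, however close the thresholds are.
- For $4\le d=o(\log n)$, its gap is still optimal up to a constant, but at small $\varepsilon$ the quantity $1-\rho$ can be improved by a factor $n^{\Theta(1/d)}$.
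- For $d=2,3$, even the gap can be improved by a power of $1/\varepsilon$.

Symmetric hashes attain all these orders for MIPS, which supports quantitatively the claim that asymmetry is not needed there. We have not determined the best constants in Theorem 4.1. In particular, the exponent $2/(d-2)$ is established only for fixed $d$.

## A Results Used

Let $\nu=(d-2)/2$. For $d\ge3$, $G_k=C_k^{(\nu)}/C_k^{(\nu)}(1)$. For $d=2$, $G_k$ is the Chebyshev polynomial.

**Fact A.1** (Funk–Hecke). Averaging over $\{y\in\mathcal Y_\circ:x^\top y=t\}$ multiplies spherical harmonics of degree $k$ by $G_k(t)$. Moreover, $|G_k|\le1$ on $[-1,1]$.

**Fact A.2** (Szegő, 1975, §§4.7 and 7.33). For fixed $\lambda>0$ we have $(C_k^{(\lambda)})'=2\lambda C_{k-1}^{(\lambda+1)}$ and $C_k^{(\lambda)}(1)=\Theta(k^{2\lambda-1})$. Also $C_k^{(\lambda)}(t)=O(k^{\lambda-1})$ uniformly for $|t|\le\frac34$. Consequently, for fixed $d\ge3$ and $j\ge0$, $G_k^{(j)}(t)=O((k+1)^{j-\nu})$ on that interval.

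**Fact A.3** (Busemann–Straus–Grinberg inequality; see Dann et al., 2016, Theorem 1.2). Let $A\subset\mathbb R^m$ be a bounded Borel set, and let $V$ be a uniformly random subspace of dimension $k$, where $1\le k<m$. Then
$$\mathbb E\big[\operatorname{vol}_k(A\cap V)^m\big]\le\omega_k^m\big(\operatorname{vol}_m(A)/\omega_m\big)^k .$$
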